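# Iteration Lower Bounds for Local Linear Approximation in Graphical Models from Dense Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear approximation (LLA) computes sparse precision matrix estimates under completely monotone priors by solving a sequence of weighted graphical lasso problems. We show that, from a dense starting value, this sequence is long on typical data. There are $n$ samples and $q=\lfloor n^b\rfloor$ variables. Suppose first that the true precision matrix is the identity and the prior is the graphical horseshoe, with any nonrandom global scale $\tau\le1$. For $b<1/6$, the iteration at which the estimated graph stops changing, divided by $\kappa q$, converges to a Fréchet law, where $\kappa\asymp\{\log(2+\tau\sqrt n)\}^{-1/4}$ is explicit. No other entrywise symmetric convex majorization of the penalty, started at the maximum likelihood estimate (MLE), avoids this delay. For every $b<1$, LLA converges no faster than $1/t$, up to logarithmic factors, over polynomially many iterations. Finally, for $b<1/8$ and the MLE start, a lower bound of order $q$ holds for a class of completely monotone priors and every well-conditioned truth with linearly many connected components.

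## I. Introduction

Sparse precision matrices describe conditional independence among many signals, and the cost of estimating them limits the size of the networks that can be analyzed. The graphical horseshoe (GHS) [2] is a widely used prior for this task, but sampling from its posterior is expensive. Sagar, Datta, Banerjee and Bhadra [1] proposed to compute a posterior mode instead, using the LLA algorithm of [4]. Their method applies to completely monotone priors, and speed and scalability are its main attractions. Each iteration is a convex problem. How the number of iterations grows with the dimension was left unexamined.

Let $Y_1,\dots,Y_n$ be independent $\mathcal N(0,\Omega_0^{-1})$ vectors in $\mathbb R^q$, forming the rows of $Y$, and let $S=Y^TY/n$. As in the theory of [1], [5], we take $q=\lfloor n^b\rfloor$ for a fixed $b\in(0,1)$ and let $n\to\infty$. Under the GHS, an entry that LLA sets to zero stays at zero. The estimated graph therefore only loses edges, and we write $T$ for the last iteration at which it does so.

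We obtain three results for dense starting values, which include the MLE.

1. For the GHS, $\Omega_0=I$ and $b<1/6$, Theorem 2 gives the exact limit law of $T$. Up to a factor $(\log n)^{1/4}$, it is linear in $q$ for every $\tau\le1$. Corollaries 3 and 4 treat the coordinate descent implementation of [1] and other convex majorizations.
2. For the GHS, $\Omega_0=I$ and every $b<1$, Theorem 5 shows that polynomially many iterations are needed.
3. For $b<1/8$ and the MLE start, Theorem 7 extends the linear lower bound to other completely monotone priors and to true graphs with many components, such as the hub graphs simulated in [1].

Throughout, $\|\cdot\|_2$ is the Frobenius norm and $\phi$ is the standard normal density. The positive constants $c,C$ may change from line to line and do not depend on $n$, $\tau$ or the starting value.

## II. Background and Motivation

Let $\mathrm{pen}$ be the negative log prior density of an off-diagonal entry, and let $\ell(\Omega)=\frac n2\{\mathrm{tr}(S\Omega)-\log\det\Omega\}$. The LLA update of [1] is

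$$\Omega^{(t+1)}=\operatorname*{argmin}_{\Omega\succ0}\Big\{\ell(\Omega)+\sum_{i\ne j}\mathrm{pen}'(|\omega^{(t)}_{ij}|)\,|\omega_{ij}|\Big\}.\tag{1}$$

An infinite weight forces a zero. Since $q\le n$, the minimizer almost surely exists and is unique. The horseshoe density [3] with global scale $\tau$ is proportional to $g(\omega^2/2\tau^2)$, where

$$g(z)=\int_0^\infty\frac{e^{-v}}{z+v}\,dv .$$

It is completely monotone in $|\omega|$ [6], and $\mathrm{pen}'(0)=\infty$.

Existing theory suggests that LLA needs few iterations. For folded concave penalties such as SCAD, with an accurate initial estimate and strong signals, one or two steps suffice [4], [7]. A related multistage method for precision matrices needs at most logarithmically many [8]. For $\ell_p$ penalties, reweighted $\ell_1$ iterations identify their support in finite time, and local convergence rates are known [9]. The scalar iteration for the log-sum penalty, including the dependence of its limit on the start, is studied in [10]. Polynomially slow EM convergence is known for singular mixture models [11]. We know of no earlier lower bound on the number of LLA iterations that grows polynomially with the dimension for data drawn from the model.

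Our bounds are expressed through the weight on the scale of the noise,

$$W(x)=2n^{-1/2}\,\mathrm{pen}'(x/\sqrt n).$$

The factor 2 appears because (1) counts each pair twice. For the horseshoe, $x+W(x)$ has a unique minimizer $x_*>0$ by Lemma 8 below. Define

$$y_*=x_*+W(x_*),\qquad \kappa^2=\frac{2\pi^2\phi(y_*)}{W''(x_*)}.\tag{2}$$

The same lemma gives $\kappa\asymp\{\log(2+\tau\sqrt n)\}^{-1/4}$. In particular, $\kappa\asymp1$ when $\tau\le n^{-1/2}$, which covers the range assumed in [5, Assumption 4.5].

**Remark 1.** The mechanism is visible in a single entry. If interactions are ignored, an entry with $h=\sqrt n|S_{ij}|$ follows the map $x\mapsto(h-W(x))_+$. When $h=y_*-\delta$ with small $\delta>0$, the entry is eventually deleted, but it first spends of order $\delta^{-1/2}$ iterations near $x_*$. This passage time is classical for tangent bifurcations [12]. The horseshoe has $y_*<4$ for every $\tau$, so the bifurcation always lies within the bulk of the noise. Among the $q(q-1)/2$ pairs, the closest has $\delta\asymp q^{-2}$, which suggests $T\asymp q$. The proofs must show that the interactions do not destroy this effect.

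## III. The limit law of the number of iterations

We call a starting value *dense* if it is nonrandom and $|\omega^{(0)}_{ij}|\ge4/\sqrt n$ for all $i\neq j$. Such starts drawn independently of the data are covered by conditioning. We allow $|\omega^{(0)}_{ij}|=\infty$, meaning a zero initial weight. When all initial weights vanish, $\Omega^{(1)}=S^{-1}$, and we call this the *MLE start*.

**Theorem 2.** *Let $\Omega_0=I$ and $b<1/6$. Run (1) from a dense start under the GHS with any nonrandom $\tau=\tau_n\in(0,1]$. Then, for every $z>0$,*

$$P(T\le z\kappa q)\longrightarrow\exp(-z^{-2}).$$

*With probability tending to one, the final edge set is $\{(i,j):\sqrt n|S_{ij}|>y_*\}$.*

In this setting the final graph can be read directly from $S$, so the delay is caused by the algorithm.

Algorithm 1 of [1] does not solve (1) exactly. It sweeps through the columns and updates one entry at a time, with weights evaluated at the current matrix. Each pair is visited twice per sweep.

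**Corollary 3.** *In the setting of Theorem 2, run Algorithm 1 of [1] from $S^{-1}$ without its stopping rule. If $T'$ is the last sweep that deletes an edge, then $P(T'\le z\kappa q/2)\to\exp(-z^{-2})$.*

One might hope to do better with a different latent variable representation. By a *convex majorization scheme* we mean (1) with each penalty term replaced by an even convex function that majorizes $\mathrm{pen}(|\cdot|)$ and equals it at $\omega_{ij}^{(t)}$. Zero entries remain zero. The majorants may depend on the pair, the iteration and the data. This includes the EM algorithms obtained from entrywise Gaussian or Laplace scale mixtures.

**Corollary 4.** *In the setting of Theorem 2, fix $z>0$. With probability at least $1-\exp(-z^{-2})-o(1)$, there is a pair $(i,j)$ with the following two properties. Its entry vanishes at every fixed point of (1). Every convex majorization scheme with $\Omega^{(1)}=S^{-1}$ has $|\omega_{ij}^{(t)}|\ge c\kappa^2/\sqrt n$ for all $1\le t\le z\kappa q$.*

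Proofs of all results are in the Supplementary Material.

## IV. Sublinear convergence in high dimensions

The next result covers every $b<1$, and it concerns the Frobenius norm as well as the graph. Put

$$\gamma(b)=\begin{cases}b/2,&0<b\le1/5,\\(1-2b)/6,&1/5\le b\le1/3,\\(1-b)/12,&1/3\le b<1.\end{cases}$$

**Theorem 5.** *Let $\Omega_0=I$, $b\in(0,1)$ and $0<\gamma<\gamma(b)$. Run (1) from a dense start under the GHS with any nonrandom $\tau\in(0,1]$.*

*(a) For any integer sequence $t\to\infty$ with $t\le n^\gamma$, the number of edges deleted in iterations $t+1,\dots,2t$ is $\{3/4+o_P(1)\}(\kappa q/t)^2$.*

*(b) With probability tending to one, for all $1\le t\le n^\gamma$ and every limit point $\Omega^{(\infty)}$ of the iterates,*

$$\|\Omega^{(t)}-\Omega^{(\infty)}\|_2\ge\frac{c\kappa^3q}{t\sqrt n},\qquad \|\Omega^{(t+1)}-\Omega^{(t)}\|_2\ge\frac{c\kappa^3q}{t^{3/2}\sqrt n}.$$

When $q\gg\sqrt n$, bounding the interactions term by term gives nothing. The key step is to show that a truncated version of the $t$-th iterate is a Lipschitz function of the data, with constant $O(t^3)$. Iterating a one-step bound would give an exponential constant. The polynomial bound allows Gaussian concentration to control the interactions.

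Theorem 5 can be compared with the statistical rate of [1], which is $\epsilon_n=(q\log q/n)^{1/2}$ at $\Omega_0=I$, and with the stopping rule used there.

**Corollary 6.** *In the setting of Theorem 5, with probability tending to one, no iterate with $1\le t\le n^\gamma$ is within $\epsilon_n$ of a limit point. If also $b>1/2$ and $\gamma<(2b-1)/3$, then for any fixed $\mathrm{tol}>0$, with probability tending to one, none of these iterates satisfies $\|\Omega^{(t+1)}-\Omega^{(t)}\|_2<\mathrm{tol}$.*

## V. Other priors and non-empty graphs

Now let the prior density be any completely monotone function, possibly depending on $n$, such that

$$W_-(x)\le W(x)\le A/x\quad\text{for all }x>0.\tag{3}$$

Here $A$ is fixed, and $W_-$ is a fixed function with $W_-(x)\to\infty$ as $x\downarrow0$. The condition asks for a spike on the scale of the noise and for tails no lighter than a fixed power. By Lemma 8, it holds for the horseshoe whenever $\tau\le n^{-1/2}$.

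**Theorem 7.** *Assume (3) and $b<1/8$. Suppose that the eigenvalues of $\Omega_0$ lie in $[L^{-1},L]$ and that its graph has at least $\alpha q$ connected components, for fixed $L$ and $\alpha>0$. Run (1) from the MLE start. There is $c=c(A,W_-,L,\alpha)>0$ such that, for every $z>0$,*

$$\limsup_{n\to\infty}P(T<zq)\le\exp(-c/z^2).$$

No condition is placed on signal strengths or on the structure within components. Every graph with at most $(1-\alpha)q$ edges is covered, as is the hub design with groups of ten.

## VI. Numerical values

The table evaluates (2) at several scales. These are values of the formula, not simulation results. The median of the limit law in Theorem 2 corresponds to about $1.2\,\kappa q$ iterations.

| $\tau\sqrt n$ | $\to0$ | 0.90 | 2.0 | 5.3 | 14.8 |
|---|---|---|---|---|---|
| $y_*$ | 4 | 3.4 | 2.7 | 2.0 | 1.6 |
| $\kappa$ | 0.051 | 0.16 | 0.36 | 0.67 | 0.89 |

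The first column can be checked in closed form. There $W(x)=4/x$, and the scalar orbit with $x_1=h=4\cos\vartheta$ is $x_t=2\sin\{(t+1)\vartheta\}/\sin(t\vartheta)$ until deletion. It survives $t$ iterations exactly when $h>4\cos\{\pi/(t+1)\}=4-2\pi^2/t^2+O(t^{-3})$. This agrees with $\kappa^2=2\pi^2\phi(4)$.

## VII. Concluding remarks

The spike of the horseshoe creates a bifurcation in the LLA map, and its heavy tail keeps that bifurcation within reach of the noise. Together they make the number of iterations from a dense start grow polynomially with the dimension. In the setting of Theorem 2, changing $\tau\in(0,1]$ or the convex majorant does not remove this cost.

Our results do not cover sparse warm starts, data-dependent $\tau$, or $q>n$. Theorems 5 and 7 concern the exact update (1). We do not claim that $\gamma(b)$ is optimal, and the largest $b$ for which the Fréchet law holds remains open.

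# Supplementary Material

Write $\mathrm{soft}(h,a)=\mathrm{sign}(h)(|h|-a)_+$, and let $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$ be the operator and entrywise maximum norms. We use two published facts about an $n\times q$ standard Gaussian matrix $Z$.

**(F1)** [13], [14]. If $q^3/n\to0$, the joint law of $n^{-1/2}(Z^TZ)_{ij}$, $i<j$, is within $o(1)$ in total variation of that of independent standard normals.

**(F2)** [15]. If $f$ is $K$-Lipschitz in the Frobenius norm, then $P(|f(Z)-Ef(Z)|>a)\le2e^{-ca^2/K^2}$. If $q/n\to0$, then $P(\|Z\|_{\rm op}\le2\sqrt n)\to1$.

## S.I. Properties of the horseshoe weight

Let $\theta=\tau\sqrt n$, $w(u)=-\frac{d}{du}\log g(u^2/2)$ and $m(u)=uw(u)$. Then $W(x)=2m(x/\theta)/x$.

**Lemma 8.** *We have $0<m(u)<2$ and $m(u)\asymp1/\log(2+1/u)$. The function $W$ decreases from $\infty$ to $0$, and $W''>0$. As $\theta$ ranges over $(0,\infty)$, the functions $V(v)=W(x_*v)/x_*$, together with $1/v$, form a compact family in $C^2_{\rm loc}(0,\infty)$. Uniformly in $\theta$,*

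$$y_*<4,\qquad x_*\asymp y_*\asymp 1/W''(x_*)\asymp\kappa^2\asymp\{\log(2+\theta)\}^{-1/2},$$

*and*

$$W(x)\le2y_*\quad\Longrightarrow\quad x\ge cx_* .\tag{S1}$$

*Proof.* Since $g'=g-1/z$, we have $m=2/g(u^2/2)-u^2$. Here $m>0$ because $g$ is strictly decreasing, and $m<2$ because $g(z)>1/(z+1)$ by Jensen's inequality. Let a dot denote $u\,d/du$. Differentiation gives

$$\dot m=m^2-u^2(2-m),\qquad u^2w'=\dot m-m,\qquad u^3w''=(m+u^2)Q,$$

where $Q=\dot m-(m-1)(2-m)$.

As $z\to\infty$, $z^{k+1}g^{(k)}(z)\to(-1)^kk!$. Hence $(uw,u^2w',u^3w'')\to(2,-2,4)$ as $u\to\infty$. As $z\to0$, $g(z)\sim\log(1/z)$. Hence $m\sim1/\log(1/u)$, $\dot m=o(m)$ and $Q\to2$ as $u\to0$. This gives the order of $m$, and shows that at both ends

$$uw'/w\to-1,\qquad u^2w''/w\to2.\tag{S2}$$

Next, $\dot Q=(4m-3+u^2)\dot m-2u^2(2-m)$. At a zero of $Q$ we have $\dot m=(m-1)(2-m)$ and $u^2(2-m)=2m^2-3m+2$. Substitution gives

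$$\dot Q=-2m(m^2-3m+3)<0.$$

Thus $Q$ would stay negative after any zero. Since $Q>0$ for large $u$, it is positive everywhere. So $W$ is strictly convex and decreasing, and $x_*$ is the unique solution of $W'=-1$.

With $u=x_*/\theta$, we have $x_*^2=2u^2|w'(u)|$ and $V(v)=w(uv)/(u|w'(u)|)$. This function depends continuously on $u$. By (S2), it tends to $1/v$ in $C^2_{\rm loc}$ as $u\to0$ or $u\to\infty$, which proves compactness.

Consequently $V(1)\asymp V''(1)\asymp1$. Also $x_*^2\asymp m(u)$, and $\theta=x_*/u$ then gives $\log(2+\theta)\asymp\log(2+1/u)$. The bound $W(x)<4/x$ gives $y_*<4$, and the stated orders follow. Finally, compactness and monotonicity imply that $V(v)\to\infty$ uniformly as $v\downarrow0$, which gives (S1). ∎

## S.II. The scalar recursion

For real inputs $h_1,h_2,\dots$, consider

$$x_t=\mathrm{soft}\big(h_t,W(|x_{t-1}|)\big),\qquad |x_0|\in[4,\infty].\tag{S3}$$

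Define $F_0(h)=|x_0|$ and $F_t(h)=\{h-W(F_{t-1}(h))\}_+$. Let $D(h)$ be the first $t$ with $F_t(h)=0$. Both $F_t$ and $D$ are nondecreasing in $h$. If $\big||h_k|-h\big|\le\sigma$ for all $k\le t$, induction gives

$$F_t(h-\sigma)\le|x_t|\le F_t(h+\sigma).\tag{S4}$$

**Lemma 9.** *The following hold uniformly in $\theta$ and $x_0$.*

*(a) $D(h)<\infty$ if and only if $h<y_*$. As $\delta/x_*\downarrow0$,*

$$D(y_*-\delta)=\{\pi+o(1)\}\Big\{\frac2{W''(x_*)\delta}\Big\}^{1/2}.$$

*(b) There is $c_0>0$ with the following property. If two input sequences $(h_k)_{k\le t}$ and $(h_k')_{k\le t}$ each have range of length at most $c_0x_*/t^2$, then their orbits from the same $x_0$ satisfy*

$$|x_t-x_t'|\le Ct^2\sum_{k\le t}|h_k-h_k'|.$$

*Proof.* Measure all quantities in units of $x_*$. Put $v_t=|x_t|/x_*$, $\lambda=y_*/x_*=1+V(1)$ and $G(v)=v+V(v)-\lambda$. Then $G$ is convex, $G(1)=G'(1)=0$, and $v_0\ge\lambda\ge1+c$.

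(a) If $h\ge\lambda$, then $v_t\ge1$ for all $t$ by induction. If $h=\lambda-\delta$ with $\delta>0$, then $v_1\le\lambda$ and

$$v_{t+1}=\{v_t-\delta-G(v_t)\}_+,$$

so the orbit reaches zero.

Fix a small $\eta>0$ and let $\delta\le\eta^2$. At most $C/\eta^2$ steps before deletion start outside $[1-\eta,1+\eta]$. By monotonicity, the first iterate that is at most $1+\eta$ is at least $1+\eta-\delta-G(1+\eta)\ge1+\eta/2$. For a step starting inside the interval, $|G'|\le C\eta$ on $[v_{t+1},v_t]$, and therefore

$$\int_{v_{t+1}}^{v_t}\frac{dv}{\delta+G(v)}=1+O(\eta).$$

These steps cover an interval that contains $[1-\eta,1+\eta/2]$ and is contained in $[1-2\eta,1+\eta]$. On it, $G(v)=\frac12V''(1)(v-1)^2$ up to a factor that tends to one with $\eta$, uniformly by Lemma 8. Sum over the steps, and let $\delta\to0$ and then $\eta\to0$. This gives $D\sim\pi\{2/(V''(1)\delta)\}^{1/2}$, which is the claim in the original units.

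(b) The admissible input sequences form a convex set. The output $x_t$ is continuous in the inputs and smooth wherever it is nonzero, with

$$|\partial x_t/\partial h_k|=\prod_{j=k}^{t-1}|V'(v_j)|.$$

It suffices to bound this product by $Ct^2$ when $x_t\neq0$. If every $|h_j|\ge\lambda$, then every $v_j\ge1$ and the product is at most one.

Otherwise, every $|h_j|\le\lambda+\varepsilon$, where $\varepsilon=c_0/t^2$. For $j<t$ we have $v_{j+1}>0$, so $v_j\ge c$ by (S1). Put $d_j=(1-v_j)_+$ and $\Gamma(d)=G(1-d)+\varepsilon$. On $[0,1-c]$, the function $\Gamma$ is convex, with $0\le\Gamma'(d)\le Cd$ and $cd^2+\varepsilon\le\Gamma(d)\le C$. Moreover,

$$|V'(v_j)|\le1+\Gamma'(d_j),\qquad d_{j+1}-d_j\ge\Gamma(d_j)-2\varepsilon .$$

For $j\le t-2$, convexity gives

$$\frac{\Gamma(d_{j+1})}{\Gamma(d_j)}\ge1+\Gamma'(d_j)-\frac{2\varepsilon\Gamma'(d_j)}{\Gamma(d_j)}\ge\{1+\Gamma'(d_j)\}(1-C\sqrt\varepsilon).$$

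The product over $k\le j\le t-2$ telescopes. For small $c_0$, it is at most $(1-C\sqrt\varepsilon)^{-t}C/\varepsilon\le Ct^2$. The remaining factor $|V'(v_{t-1})|$ is at most $C$. ∎

Define $\delta_t=2\pi^2/\{W''(x_*)t^2\}$, so that $q^2\phi(y_*)\delta_t=(\kappa q/t)^2$. By part (a), for fixed $\eta\in(0,1)$ and all large $t$,

$$D\big(y_*-(1+\eta)\delta_t\big)\le t,\qquad D\big(y_*-(1-\eta)\delta_t\big)>t+1.\tag{S5}$$

## S.III. Interactions between entries

Let $\Omega_0=I$, and define

$$X=\sqrt n(\Omega-I),\qquad y=\sqrt n(I-S),\qquad R(X)=X^2(\sqrt nI+X)^{-1}.$$

Then $\sqrt n(\Omega^{-1}-S)=y-X+R(X)$. The optimality conditions of (1) are therefore exactly

$$X_{ij}^{(t)}=\mathrm{soft}\big(y_{ij}+R(X^{(t)})_{ij},\,W(|X_{ij}^{(t-1)}|)\big),\tag{S6}$$

with zero weights on the diagonal. Each off-diagonal entry thus follows (S3). Put $B=\log q$. The event $\mathcal E=\{\|y\|_{\max}\le B\}$ has probability tending to one by Bernstein's inequality.

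**Lemma 10.** *(a) Let $b<1/2$ and let $n$ be large. On $\mathcal E$, the minimizer of $\ell$ plus any sum of even, closed, proper convex functions of the off-diagonal entries satisfies*

$$\|X\|_{\max}\le2B,\qquad \|R(X)\|_{\max}\le\sigma_1:=8qB^2/\sqrt n .$$

*(b) Let $b<1$ and $1\le H=O(n^\gamma)$ with $\gamma<(1-b)/12$. Under the GHS with $\tau\le1$ and a dense start, with probability tending to one,*

$$\max_{1\le t\le H}\ \max_{i\ne j}|R(X^{(t)})_{ij}|\le\sigma_2:=H^3B^3\sqrt{q/n}.$$

*Proof.* (a) The optimality conditions read $X=\mathcal P(y+R(X))$. Here $\mathcal P$ applies a scalar proximal map to each entry, and it does not increase absolute values because the penalties are even.

If $\|X\|_{\max}\le2B$, then $\|X\|_{\rm op}\le2qB\le\sqrt n/2$, and

$$|R(X)_{ij}|\le2\|Xe_i\|\,\|Xe_j\|/\sqrt n\le\sigma_1\le B.$$

Brouwer's theorem gives a symmetric solution with $\|X\|_{\max}\le2B$. It corresponds to a positive definite matrix, so it is the unique minimizer.

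(b) We construct a truncated iteration and show that its truncations are inactive with high probability. Put $\Lambda=H^3\sqrt{qB}$. The quantity $H^6\sqrt{q/n}$ decays as a power of $n$, while $x_*\ge c/\sqrt{\log n}$. Hence

$$H^3\Lambda=o(\sqrt n),\qquad \Lambda^2/\sqrt n=o(\sqrt q),\qquad H^3\sigma_2=o(x_*).\tag{S7}$$

*Step 1: the truncated iteration.* Let $\rho(x)=\bar x^2/(\sqrt n+\bar x)$, where $\bar x$ is $x$ clipped to $[-\Lambda,\Lambda]$. Then $|\rho|\le2\Lambda^2/\sqrt n$, and $\rho$ is $(3\Lambda/\sqrt n)$-Lipschitz. As a function of symmetric matrices, it has the same Lipschitz constant in the Frobenius norm. Indeed, for eigenpairs $(\mu_i,u_i)$ of $X$ and $(\mu_j',u_j')$ of $X'$,

$$\|\rho(X)-\rho(X')\|_2^2=\sum_{i,j}\{\rho(\mu_i)-\rho(\mu_j')\}^2\langle u_i,u_j'\rangle^2 .$$

Let $\bar R(X)$ be $\rho(X)$ with its off-diagonal entries clipped to $[-\sigma_2,\sigma_2]$. For any symmetric $y$, define $\bar X^{(t)}(y)$ by (S6) with $\bar R$ in place of $R$ and the same initial weights. Each step has a unique solution by the contraction principle.

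*Step 2: dependence on the data.* The inputs of each off-diagonal entry have range at most $2\sigma_2\le c_0x_*/H^2$. Let $M=\max_{1\le t\le H}\|\bar X^{(t)}(y)-\bar X^{(t)}(y')\|_2$. The diagonal entries equal their inputs, so Lemma 9(b) and Minkowski's inequality give

$$M\le CH^3\big(\|y-y'\|_2+3\Lambda M/\sqrt n\big).$$

By (S7), $M\le CH^3\|y-y'\|_2$.

Let $\bar Y$ be the Euclidean projection of $Y$ onto $\{\|Y\|_{\rm op}\le2\sqrt n\}$, and put $\bar y=\sqrt n(I-\bar Y^T\bar Y/n)$. This is a 4-Lipschitz function of $Y$, and it equals $y$ with probability tending to one. From now on, $\bar X^{(t)}$ means $\bar X^{(t)}(\bar y)$. It is a $CH^3$-Lipschitz function of $Y$.

If $J$ is a diagonal matrix of signs, replacing $Y$ by $YJ$ replaces $\bar X^{(t)}$ by $J\bar X^{(t)}J$. This uses that the start enters only through its weights. Since $YJ$ has the same law as $Y$, the matrix $E\bar X^{(t)}$ is diagonal.

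*Step 3: the operator norm.* The variable $\bar y_{ii}$ is 4-Lipschitz and bounded in probability, so (F2) shows that its mean is $O(1)$. Hence $\|E\bar X^{(t)}\|_{\rm op}\le C+2\Lambda^2/\sqrt n=o(\Lambda)$.

Apply (F2) to $u^T\bar X^{(t)}u$ for $u$ in a $1/4$-net of the unit sphere of size at most $9^q$. This gives

$$P\Big(\max_{1\le t\le H}\|\bar X^{(t)}\|_{\rm op}>\Lambda\Big)\le2H9^qe^{-cqB}\to0 .$$

On $\mathcal E\cap\{\bar y=y\}$, the off-diagonal entries of $\bar X^{(t)}$ are at most $B+1$ in absolute value, and the diagonal entries are $o(\sqrt q)$ by (S7). Thus, with probability tending to one, all these iterates lie in the convex set

$$\mathcal K=\big\{X=X^T:\ \|X\|_{\rm op}\le\Lambda,\ \max_i\|Xe_i\|\le2B\sqrt q\big\}.$$

*Step 4: the individual interactions.* With $\Sigma=(I+X/\sqrt n)^{-1}$, we have $dR=dX-\Sigma\,dX\,\Sigma$. On $\mathcal K$,

$$\|\Sigma e_i-e_i\|=\|\Sigma Xe_i\|/\sqrt n\le4B\sqrt{q/n}.$$

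Hence $X\mapsto R(X)_{ij}$ is $CB\sqrt{q/n}$-Lipschitz on $\mathcal K$.

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. For $i\ne j$, the variable $R(\Pi\bar X^{(t)})_{ij}$ has mean zero by the sign symmetry, and it is $CH^3B\sqrt{q/n}$-Lipschitz in $Y$. By (F2), its absolute value exceeds $\sigma_2$ with probability at most $2e^{-cB^4}$.

A union bound over $i,j,t$, together with Step 3, shows that $\bar R(\bar X^{(t)})=R(\bar X^{(t)})$ for all $t\le H$ with probability tending to one. When also $\bar y=y$, the matrices $I+\bar X^{(t)}/\sqrt n$ are positive definite and satisfy (S6). Uniqueness in (1) and induction give $\bar X^{(t)}=X^{(t)}$. ∎

## S.IV. Proof of Theorem 2 and Corollaries 3 and 4

*Proof of Theorem 2.* Work on $\mathcal E$, and put $\sigma=\sigma_1$. Since $b<1/6$, we have $\sigma=o(q^{-2})$. Let $T_{ij}\le\infty$ be the iteration at which the pair $(i,j)$ is deleted. Lemma 10(a) and (S4) give

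$$D(|y_{ij}|-\sigma)\le T_{ij}\le D(|y_{ij}|+\sigma).$$

Let $t=z\kappa q$. Then $t\to\infty$ and $\delta_t=1/\{z^2q^2\phi(y_*)\}\asymp q^{-2}$. By (S5) and Lemma 9(a), the event $t<T_{ij}<\infty$ is implied by

$$y_*-(1-\eta)\delta_t+\sigma<|y_{ij}|<y_*-\sigma,\tag{S8}$$

and it implies

$$y_*-(1+\eta)\delta_t-\sigma<|y_{ij}|<y_*+\sigma.$$

By (F1), we may treat the $y_{ij}$, $i<j$, as independent standard normals when computing the probabilities of these conditions. The numbers of pairs satisfying them are then binomial, with means tending to $(1-\eta)/z^2$ and $(1+\eta)/z^2$. Therefore all limit points of $P(T\le t)$ lie between $e^{-(1+\eta)/z^2}$ and $e^{-(1-\eta)/z^2}$. Let $\eta\to0$.

Since $q^2\sigma\to0$, with probability tending to one no $|y_{ij}|$ is within $\sigma$ of $y_*$. Lemma 9(a) then identifies the final edge set. ∎

*Proof of Corollary 3.* While column $j$ is processed, let $K$ be the inverse of the current $\Omega$ with row and column $j$ removed. In our units, the coordinate update of [1] is

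$$X_{ij}\leftarrow\frac1{S_{jj}K_{ii}}\,\mathrm{soft}\Big(y_{ij}-S_{jj}\sum_{k\ne i,j}K_{ik}X_{kj},\ W(|X_{ij}|)\Big).$$

The diagonal update is $\omega_{jj}\leftarrow1/S_{jj}+\beta^TK\beta$, where $\beta$ is the new off-diagonal column.

On $\mathcal E$, the start satisfies $\|X\|_{\max}\le2B$ by Lemma 10(a). While this bound holds, $\|K-I\|_{\max}\le3B/\sqrt n$. The sum above is then $O(\sigma_1)$, and the prefactor is $1+O(B/\sqrt n)$. For $\nu>0$,

$$\nu\,\mathrm{soft}(h,a)=\mathrm{soft}\big(h+(\nu-1)\,\mathrm{soft}(h,a),\,a\big).$$

So the update has the form $\mathrm{soft}(y_{ij}+r,W(|X_{ij}|))$ with $|r|\le C\sigma_1$. The diagonal update gives $X_{jj}=y_{jj}+O(\sigma_1)$. Both preserve $\|X\|_{\max}\le2B$.

Each pair therefore follows (S3), with two steps per sweep. The preceding proof applies with $\sigma=C\sigma_1$. ∎

*Proof of Corollary 4.* With $t=z\kappa q$, the probability that $\mathcal E$ holds and some pair satisfies (S8) tends to $1-e^{-(1-\eta)/z^2}$. Fix such a pair, and by symmetry suppose that $y_{ij}>0$.

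At a fixed point of (1) with $X_{ij}\ne0$, Lemma 10(a) would give $y_*\le|X_{ij}|+W(|X_{ij}|)\le y_{ij}+\sigma$. This contradicts (S8).

Now let $x_k=X^{(k)}_{ij}$ under a convex majorization scheme, and suppose that $x_k>0$. The rescaled majorant touches a differentiable function from above at $x_k$, so $W(x_k)$ is one of its subgradients there. Its proximal map therefore sends $x_k+W(x_k)$ to $x_k$. That map is nondecreasing and 1-Lipschitz, so Lemma 10(a) yields

$$x_{k+1}\ge\min\{x_k,\ y_{ij}-\sigma-W(x_k)\}.$$

Take $F_k=F_k(y_{ij}-\sigma)$ with $F_0=\infty$. This sequence decreases, and it is positive for $k\le t+1$ by (S5). Induction gives $x_k\ge F_k$ for $1\le k\le t$. Since $F_{k+1}>0$, (S1) gives $F_k\ge cx_*\ge c\kappa^2$. Let $\eta\to0$. ∎

## S.V. Proof of Theorem 5 and Corollary 6

By Lemma 9(a), there are constants $c_1\in(0,1/4)$ and $C_1\ge2$ such that, for every $t\ge1$,

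$$t+1<D(h)\le C_1t\quad\text{for }h\in I_t:=[y_*-4c_1x_*/t^2,\ y_*-c_1x_*/t^2].$$

Set $H=\lceil C_1n^\gamma\rceil$. Take $\sigma=2\sigma_1$ if $b\le1/3$, and $\sigma=2\sigma_2$ otherwise. Since $\gamma<\gamma(b)$, in both cases $\sigma=o(x_*/H^3)$.

Let $\xi_{ij}=\sqrt n|S_{ij}|/\sqrt{S_{ii}S_{jj}}$. On $\mathcal E$, it differs from $|y_{ij}|$ by $O(B^2/\sqrt n)=o(\sigma)$. By Lemma 10 and (S4), with probability tending to one,

$$F_t(\xi_{ij}-\sigma)\le|X^{(t)}_{ij}|\le F_t(\xi_{ij}+\sigma)\quad\text{for all }i<j,\ 1\le t\le H.\tag{S9}$$

The normalized columns of $Y$ are independent and uniform on the sphere. By rotation invariance, the $\xi_{ij}$ are pairwise independent. Their density is proportional to $(1-x^2/n)^{(n-3)/2}$, and it converges to $2\phi$ uniformly on $[0,4]$.

Consequently, if each pair is assigned a nonrandom subinterval of $[0,4]$ of length at least $a$, the number of $\xi_{ij}$ falling in their intervals has mean at least $cq^2a$. Its variance is at most its mean.

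*Part (a).* By (S5) and (S9), deletion in iterations $t+1,\dots,2t$ is sandwiched between two events of the form

$$y_*-\xi_{ij}\in\big[\{1+o(1)\}\delta_{2t},\ \{1+o(1)\}\delta_t\big].$$

Both counts have mean $\{3/4+o(1)\}(\kappa q/t)^2\to\infty$. Chebyshev's inequality proves the claim.

*Part (b).* Suppose that $\xi_{ij}$ lies in the middle third of $I_t$. By (S9), the entry is nonzero at iteration $t+1$ and is deleted by iteration $H$. So $|X_{ij}^{(t)}|\ge cx_*$ by (S1), while the entry vanishes at every limit point.

For successive iterates, Lemma 9(b) shows that $F_t$ is $Ct^3$-Lipschitz. Also $F_t(0)=0$ and $F_t(y_*)\ge x_*$. Hence there is an interval $J_t\subset[0,y_*]$, of length at least $cx_*/t^3$, on which $x_*/4\le F_t\le x_*/2$. It depends on the pair only through the nonrandom start.

If $\xi_{ij}$ lies in the middle third of $J_t$, then $|X^{(t)}_{ij}|\in[x_*/4,x_*/2]$, and the next input has absolute value at most $y_*$. With $G$ as in Lemma 9,

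$$|X^{(t)}_{ij}|-|X^{(t+1)}_{ij}|\ge x_*\min\{1/4,\,G(1/2)\}\ge cx_* .$$

By Chebyshev's inequality, the two middle thirds contain at least $cq^2x_*/t^2$ and $cq^2x_*/t^3$ pairs, respectively, for all $t\le n^\gamma$. The failure probability is at most

$$\sum_{t\le n^\gamma}\frac{Ct^3}{q^2x_*}\le Cn^{4\gamma-2b}\sqrt{\log n}\to0,$$

because $\gamma<b/2$. Sum the squared entries, divide by $n$, and use $x_*^{3/2}\asymp\kappa^3$. This proves both inequalities.

Corollary 6 follows from them, since $\kappa\ge c(\log n)^{-1/4}$ and $\gamma<b/2$. ∎

## S.VI. Proof of Theorem 7

In this section, constants may depend on $A,W_-,L$ and $\alpha$.

*Step 1: regularity of the weight.* Write $W=-2p'/p$, where $p(x)=\int e^{-ux}d\mu(u)$ is the rescaled density. Since $p$ is log-convex, $W$ is nonincreasing. The representation gives $|p^{(k)}(x)|\le(2k/x)^kp(x/2)$, and (3) gives $p(x/2)\le2^{A/2}p(x)$. Therefore

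$$|W''(x)|\le C/x^3.\tag{S10}$$

*Step 2: a bound for all iterates.* Let $\Sigma_0=\Omega_0^{-1}$. We work on the event $\|S-\Sigma_0\|_2^2\le q^2\log n/n$, whose probability tends to one by Markov's inequality.

A solution of (1) has $(\Omega^{-1})_{ii}=S_{ii}$, so positive definiteness gives

$$\sqrt n\,|(\Omega^{-1}-S)_{ij}|\le2\sqrt n\max_kS_{kk}<n.$$

Replacing $W$ by $\min(W,n)$ therefore does not change the iterates. The function $U(x)=\int_0^x\min\{W(v),n\}\,dv$ is concave and nonnegative. By the tangent inequality, $\ell(\Omega^{(t)})+\sum_{i<j}U(\sqrt n|\omega_{ij}^{(t)}|)$ is nonincreasing for $t\ge1$. Since $W(x)\le A/x$,

$$\ell(\Omega^{(t)})-\ell(S^{-1})\le\sum_{i<j}U\big(\sqrt n\,|(S^{-1})_{ij}|\big)\le Cq^2\log n=o(n).$$

The left side equals $\frac n2\sum_k(\mu_k-1-\log\mu_k)$, where the $\mu_k$ are the eigenvalues of $S\Omega^{(t)}$. Thus all $\mu_k$ are close to one, and $\sum_k(\mu_k-1)^2\le Cq^2\log n/n$. It follows that $X^{(t)}=\sqrt n(\Omega^{(t)}-\Omega_0)$ satisfies $\|X^{(t)}\|_2^2\le Cq^2\log n$.

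Put $y=\sqrt n(\Sigma_0-S)$. Expanding the inverse gives, uniformly in $t\ge1$,

$$\sqrt n\{(\Omega^{(t)})^{-1}-S\}=y-\Sigma_0X^{(t)}\Sigma_0+R^{(t)},\qquad \|R^{(t)}\|_2\le\frac{Cq^2\log n}{\sqrt n}=o(q^{-2}),$$

because $b<1/8$.

*Step 3: a slow edge between two components.* At least $\alpha q/2$ components have at most $2/\alpha$ nodes. Take two of them, $a$ and $a'$, with covariance blocks $\Sigma_a$ and $\Sigma_{a'}$. The optimality conditions on their cross block are

$$\big(y_{aa'}+R^{(t)}_{aa'}-\Sigma_aX^{(t)}_{aa'}\Sigma_{a'}\big)_{kl}\in W(|X_{kl}^{(t-1)}|)\,\partial|X^{(t)}_{kl}|,\tag{S11}$$

with zero weights when $t=1$.

Fix $i\in a$ and $j\in a'$, and put $\nu=(\Sigma_0)_{ii}(\Sigma_0)_{jj}\asymp1$. Let $x_\nu$ minimize $\nu x+W(x)$, with minimum $y_\nu$. By (3), $x_\nu\asymp y_\nu\asymp1$. Since $W'(x_\nu)=-\nu$ and $W\ge0$, (S10) implies $W(x_\nu)\ge c$.

Let $\Xi=\Sigma_a^{-1}y_{aa'}\Sigma_{a'}^{-1}$. For $\delta\asymp q^{-2}$ and a small constant $\eta\le1$, consider the event

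$$\mathcal A_{aa'}=\big\{\,|\Xi_{kl}|\le\eta\ \text{ for }(k,l)\ne(i,j),\quad y_\nu-2\delta\le y_{ij}\le y_\nu-\delta\,\big\}.$$

On this event, $X^{(1)}_{aa'}=\Xi+o(1)$ and $y_{ij}=\nu\,\Xi_{ij}+O(\eta)$. Hence, for small $\eta$ and large $n$,

$$X^{(1)}_{ij}=x_\nu+W(x_\nu)/\nu+O(\eta)\ge x_\nu .$$

Taking the inner product of (S11) with $X^{(t)}_{aa'}$ shows that $\|X^{(t)}_{aa'}\|_2\le C$. So the left side of (S11) is bounded by a constant independent of $\eta$. By (3), we can choose $\eta$ so that $W(2\eta)$ exceeds this constant. Then every entry of the block other than $(i,j)$ is zero from the second iteration onward.

Write $x_t=X^{(t)}_{ij}$. For $t\ge1$, (S11) now reduces to

$$\nu x_{t+1}=\{y_\nu-\zeta_t-W(x_t)\}_+,\qquad \delta/2\le\zeta_t\le3\delta .$$

Each step either reaches zero or decreases $x_t$ by at least $\delta/(2\nu)$, so the edge is eventually deleted. By monotonicity, the first iterate below $x_\nu$ is at least $x_\nu-3\delta/\nu$. By (S10), steps starting in $[x_\nu-\sqrt\delta,x_\nu]$ have length at most $C\delta$. Hence $T\ge c_2\delta^{-1/2}$ on $\mathcal A_{aa'}$, for a constant $c_2>0$.

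*Step 4: counting.* Write $Y=Z\Sigma_0^{1/2}$ with $Z$ standard Gaussian. Then

$$y_{aa'}=-n^{-1/2}\,\Sigma_a^{1/2}Z_a^TZ_{a'}\Sigma_{a'}^{1/2}.$$

By (F1), up to $o(1)$ in total variation, these blocks are independent and Gaussian.

The variables defining $\mathcal A_{aa'}$ are then a centered Gaussian vector of bounded dimension, whose covariance eigenvalues are bounded away from zero and infinity. Each event therefore has probability at least $c\delta$. There are at least $cq^2$ pairs of components, so the probability that none of the events occurs is at most $e^{-cq^2\delta}+o(1)$. Taking $\delta=(c_2/zq)^2$ completes the proof. ∎
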